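# On the Multi-Letter Upper Bound for the Source Model Key Agreement Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The source model secret-key capacity is bounded from above by an inf-max expression $\Psi$ due to Gohari and Anantharam. Abin and Gohari proposed to sharpen this bound by evaluating it on $N$ independent copies of the source and dividing by $N$. They showed that nothing is gained when the eavesdropper's observation $Z$ is a function of $(X,Y)$, and left the general case open. We show that the bound can be improved in this way, and we determine the largest possible relative improvement. For every finite source and every $N$, the normalized $N$-letter bound is at least $(1-1/e)\Psi$. Conversely, for every $\epsilon>0$ there is a finite source with $I(X;Y)>0$ and $\Psi\ge(1-\epsilon)I(X;Y)$ whose normalized $N$-letter bound is at most $(1-1/e+\epsilon)I(X;Y)$ for all large $N$. These sources come from a probabilistic construction and have large alphabets.

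## 1 Introduction

In the source model [2, 3], Alice, Bob and Eve observe i.i.d. copies of finite random variables $X$, $Y$ and $Z$. Alice and Bob talk over an authenticated public channel in order to agree on a key that is hidden from Eve. The largest achievable key rate is denoted by $S(X;Y\|Z)$.

The early upper bounds $I(X;Y)$ and $I(X;Y|Z)$ were improved by the intrinsic information [4], then by its reduced version [5], and then by the bound of Gohari and Anantharam [6]. For an auxiliary receiver $J$, given by a channel $P_{J|X,Y}$, define the *penalty*

$$
\operatorname{pen}(J)=\max_{(U,V)-(X,Y)-(J,Z)} I(U;J|V)-I(U;Z|V).
$$

The penalty is nonnegative. The bound of [6] reads

$$
S(X;Y\|Z)\le\Psi(X;Y\|Z)\triangleq\inf_J\; I(X;Y|J)+\operatorname{pen}(J).
$$

A constant $J$ gives $\Psi\le I(X;Y)$. A weaker form of the bound is $\hat\Psi=\min_J I(X;Y|J)+I(X,Y;J|Z)$, where $J$ may also depend on $Z$.

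Abin and Gohari [1] studied sources for which these bounds collapse to $I(X;Y)$. Looking for a better converse, they observed that

$$
S(X;Y\|Z)\le\Psi^\infty(X;Y\|Z)\triangleq\inf_N\frac1N\Psi(X^N;Y^N\|Z^N).
$$

They proved that $\hat\Psi$ tensorizes [1, Proposition 2]. Hence $\Psi^\infty=\Psi$ whenever $Z$ is a function of $(X,Y)$, because $\Psi=\hat\Psi$ in that case. They left open whether $\Psi^\infty=\Psi$ for other sources [1, Section 4]. We know of no earlier source with $\Psi^\infty<\Psi$, and of no earlier comparison of the two quantities up to a constant factor.

**Remark 1.** The condition $\operatorname{pen}(J)=0$ says that Eve's channel is less noisy than that of $J$; see [7]. Pauwels, Gisin and Renner [8] recently used such a $J$ to prove that bound information exists. Sun, Bhatti and Elkouss [9] used a related comparison for a quantum eavesdropper. In both works the auxiliary variable is generated letter by letter. Our question is what can be gained when it is not.

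### 1.1 Overview of the contributions

#### 1.1.1 Main Contribution 1

We prove that $\Psi^\infty\ge(1-1/e)\Psi$ for every finite source.

The maximizer in the penalty can *pin* $t$ of the $N$ letters by placing them in $V$, and play a single-letter strategy on the others. From the point of view of one unpinned letter, $J$ and the pinned letters together form a single-letter receiver. Its penalty is at most $\operatorname{pen}(J)/(N-t)$. Summing over $t$ gives the constant.

#### 1.1.2 Main Contribution 2

We construct sources showing that $1-1/e$ cannot be replaced by a larger constant.

In these sources Alice and Bob are correlated only through an $\ell$-bit check, and every single-letter receiver costs almost $\ell$. The multi-letter receiver secretly arranges the letters in groups of $n$. Within a group, the $n$ checks are determined by $k+1$ vectors of $\ell$ bits, so the mutual information is about $k\ell$ rather than $n\ell$.

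Each group behaves like a threshold scheme. The maximizer gains almost nothing unless it pins about $k$ letters of the group, and then it gains at most about $\ell$ per unpinned letter. The threshold $k$ is random, with mean about $(1-2/e)n$. Its law is chosen so that no pinning rate earns more than about $\ell/e$ per letter. The two terms add up to $(1-1/e)\ell$.

**Summary of the results.** All statements concern finite alphabets.

- Passing to blocks reduces $\Psi$ by at most the factor $1-1/e$ (Theorem 1). In particular, it cannot certify zero capacity for any new source (Corollary 1).
- The constant is the best possible over all sources and block lengths, even among sources with $\Psi$ arbitrarily close to $I(X;Y)$ in ratio (Theorem 2).
- There is a source on which two letters already give a strictly better bound than one (Corollary 2).

We do not compute the capacity of the constructed sources. We also do not settle the conjecture of [1] on the XOR source, for which $\Psi^\infty=\Psi$.

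The construction uses several known tools. These are mixing in quasirandom groups [12, 13], conditioning on a few random coordinates to make others nearly independent [10, 11], and the telescoping identity of Csiszár and Körner [15]. We also use subsampling to show that a random Cayley graph has no dense pieces, an idea found in [14].

Section 2 proves the universal inequality. Section 3 gives the construction, and Appendix A contains the proofs of its lemmas.

*Notation and Definitions:* Logarithms are in base two, $[M]=\{1,\dots,M\}$, and $x_+=\max(x,0)$. We write $W=(X,Y)$, and $A_F=(A_j)_{j\in F}$. For $T$ taking values in a finite set $\mathcal T$, its *deficiency* given $\Omega$ is

$$\operatorname{def}(T|\Omega)=\log|\mathcal T|-H(T|\Omega).$$

Deficiency is nonnegative, obeys the chain rule, and can only increase under further conditioning.

## 2 How much can the multi-letter bound gain?

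**Theorem 1.** *For every finite source and every $N\ge1$,*

$$\frac1N\Psi(X^N;Y^N\|Z^N)\ge\Big(1-\frac1e\Big)\Psi(X;Y\|Z).$$

*Proof.* Fix $P_{J|W^N}$. Put $a=I(X^N;Y^N|J)$ and $b=\operatorname{pen}(J)$.

For $0\le t<N$, choose uniformly a $t$-subset $\mathcal T\subset[N]$ and an index $Q\notin\mathcal T$. Regard $J_t=(\mathcal T,Q,J,W_{\mathcal T})$ as a single-letter receiver with input $W_Q$. For any order of the letters,

$$a\ge\sum_i I(X_i;Y_i|J,\text{ all earlier }W\text{'s}).$$

Averaging over orders gives

$$a\ge\sum_{t=0}^{N-1}I(X_Q;Y_Q|J_t).\tag{1}$$

Now fix $\mathcal T$ and a channel $P_{U,V|W}$. Apply the channel independently to the letters outside $\mathcal T$, and put $U'=U_{\mathcal T^c}$ and $V'=(W_{\mathcal T},V_{\mathcal T^c})$. Independence of the letters gives

$$
b\ge I(U';J|V')-I(U';Z^N|V')\ge\sum_{i\notin\mathcal T}\big[I(U_i;J,W_{\mathcal T}|V_i)-I(U_i;Z_i|V_i)\big].
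$$

Averaging over $\mathcal T$ and maximizing over the channel gives $\operatorname{pen}(J_t)\le b/(N-t)$. Therefore $I(X_Q;Y_Q|J_t)\ge\Psi-b/(N-t)$, where $\Psi=\Psi(X;Y\|Z)$. By (1),

$$
a\ge\sum_{r=1}^N\Big(\Psi-\frac br\Big)_+\ge\int_{N/e}^N\Big(\Psi-\frac bx\Big)\,dx=\Big(1-\frac1e\Big)N\Psi-b.
$$

Taking the infimum of $a+b$ over $J$ completes the proof. ∎

**Corollary 1.** *For a finite source, $\Psi^\infty(X;Y\|Z)=0$ if and only if $\Psi(X;Y\|Z)=0$.*

## 3 Tightness of the constant $1-1/e$

**Theorem 2.** *For every $\epsilon>0$ there is a finite source with $I(X;Y)>0$ such that*

$$\Psi(X;Y\|Z)\ge(1-\epsilon)I(X;Y)$$

*and*

$$\limsup_{N\to\infty}\frac1N\Psi(X^N;Y^N\|Z^N)\le\Big(1-\frac1e+\epsilon\Big)I(X;Y).$$

*Consequently, the infimum of $\Psi^\infty/\Psi$ over finite sources with $\Psi>0$ equals $1-1/e$.*

**Corollary 2.** *There is a finite source with $\Psi(X^2;Y^2\|Z^2)<2\Psi(X;Y\|Z)$.*

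*Proof.* Otherwise, repeated doubling would give $\Psi(X^N;Y^N\|Z^N)\ge N\Psi(X;Y\|Z)$ for every source and every $N=2^j$. This contradicts Theorem 2. ∎

### 3.1 The source

The construction has four integer parameters $n,L,M,\ell$. They are chosen in this order, each large compared with the previous ones. Constants in $O(\cdot)$ may depend on $n,L,M$ but not on $\ell$.

Choose a prime $p$ with $2^{\ell^3}<p<2^{\ell^3+1}$, and let $G=\mathrm{SL}_2(\mathbb F_p)$. Put

$$
\kappa=2\ell+1,\qquad \ell_0=(M+2)(\kappa+2)+1,\qquad \ell_1=\ell_0+\ell,
$$

$$
m=\lceil\log|G|\rceil+1,\qquad \Delta=14Mm,\qquad \gamma=n^{-1/4},\qquad \eta=2^n\big(1-2^{-n(L+1)}\big)^M.
$$

Thus $\ell_1=O(\ell)$ and $\log\Delta=O(\log\ell)$.

Let $A$ and $B$ be independent and uniform on $G^M$, and let $D_j=A_j^{-1}B_j$. Then $A$ and $D$ are also independent and uniform, and $(A,D)$ is equivalent to $(A,B)$.

We use functions $f_j:G\to\mathbb F_2^\ell$ for $j\in[M]$, and two functions $h$ and $g$ of $(A,B)$ with outputs of $\ell_0$ and $\ell$ bits. Alice and Bob observe

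$$X=A,\qquad Y=(B,C),\qquad C=\sum_{j=1}^Mf_j(D_j).$$

Since $A$ and $B$ are independent, $I(X;Y)\le\ell$. A pair $(x,y)$ in the support of $(X,Y)$ is called an *edge*.

Eve's observation is generated as follows.

1. Choose $\sigma$ uniformly in $[L]$. Put each $j\in[M]$ in a set $E$ independently with probability $2^{-n\sigma}$.
2. Form a list $\mathcal L$ of $2^{\ell_1}$ elements of $G^E$. A uniformly chosen position holds $A_E$, and the other entries are independent and uniform.
3. Set $Z=(D,\,h(A,B),\,E,\,A_{E^c},\,\mathcal L)$.

Note that $\mathbb P(E=\emptyset)\le\eta$. The functions are supplied by the next lemma.

**Lemma 1.** *For all large $\ell$ there exist $f_1,\dots,f_M,h,g$ with the following properties.*

**(F1)** *Fix $j$, the value of $D$, and all coordinates of $A$ other than $A_j$. Then $(h,g)$ takes any given value for at most a fraction $2^{1-\ell_1}$ of the values of $A_j$.*

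**(F2)** *Fix $j$, any $2^\ell$ values of $X$ and any $2^\ell$ values of $Y$. They do not span $\Delta2^\ell$ edges with pairwise distinct values of $D_j$.*

**(F3)** *Let $0\le t\le\kappa$ be an integer, and let $\mathcal A_j,\mathcal B_j\subset G$ have size at most $2^{t+1}$. Put*

$$\mathcal E=\{(a,b):\text{for every }j,\ a_j\in\mathcal A_j\text{ or }b_j\in\mathcal B_j\}.$$

*Call an element of $\mathcal E$ colliding if another element of $\mathcal E$ has the same value of $(D,h)$. If $\mathcal X,\mathcal Y\subset G^M$ have size at most $2^t$, then $\mathcal X\times\mathcal Y$ contains fewer than $\Delta2^t$ colliding elements.*

We next describe Eve's equivocation. Let $(A,B,\Omega)$ have an arbitrary joint law in which $\Omega$ determines $(D,h)$. Let $Z$ be generated from $(A,B)$ as above. For a value $o$ of $\Omega$ and a set $F\subset[M]$, define

$$
\varphi_o(F)=\operatorname{def}(A_F|A_{F^c},\Omega=o),\qquad \psi_o(F)=\min\{\ell,(\varphi_o(F)-\ell_0)_+\}.
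$$

Both are nondecreasing in $F$ and vanish at $F=\emptyset$. By (F1),

$$\varphi_o(F)\ge\ell_0-1\qquad\text{for }F\ne\emptyset.\tag{2}$$

**Lemma 2.** *In this setting the following hold.*

*(a) For every $F\ne\emptyset$, we have $H(A|Z,\Omega,E=F)\ge\ell-\mathbb E\psi_\Omega(F)-1$.*

*(b) There is a function $\beta$ of $(A,\Omega)$ with $H(\beta)=O(\log\ell)$ such that $\Omega^*=(\Omega,\beta)$ satisfies, for every $F\neq\emptyset$,*

$$H(A|Z,\Omega^*,E=F)\le\ell-\mathbb E\psi_{\Omega^*}(F)+O(\log\ell).$$

### 3.2 The single-letter bound is close to $I(X;Y)$

The following inequality holds for every law on the set of edges. It therefore holds conditionally on each output of any auxiliary receiver.

**Lemma 3.** *Uniformly over all laws $Q$ of $(A,B)$,*

$$H_Q(g|D,h)\le I_Q(X;Y)+O(\log\ell).$$

**Proposition 1.** *The source satisfies*

$$(1-\eta)\ell-O(\log\ell)\le\Psi(X;Y\|Z)\le I(X;Y)\le\ell.$$

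*Proof.* Take $U=g$ and $V=(D,h)$. Since $V$ is part of $Z$, Lemma 3 gives, for every $J$,

$$
I(X;Y|J)+\operatorname{pen}(J)\ge I(X;Y|J)-H(g|J,V)+H(g|Z)\ge H(g|Z)-O(\log\ell).
$$

Fix $F\ne\emptyset$. We have $\mathbb E\varphi_V(F)=I(A_F;h|A_{F^c},D)\le\ell_0$. Together with (2), this gives $\mathbb E\psi_V(F)\le1$. So $H(A|Z,E=F)\ge\ell-2$ by Lemma 2(a).

By (F1), the expected number of false list entries with the correct value of $(h,g)$ is at most two. Hence $H(A|Z,g,E=F)\le\log3$. It follows that $H(g|Z)\ge(1-\eta)\ell-4$. ∎

### 3.3 A multi-letter auxiliary receiver

**The threshold.** Let $\xi$ take values in $[0,1-1/e]$, with

$$\mathbb P(\xi\le s)=\frac1{e(1-s)}\qquad\text{on this interval.}$$

Then $\mathbb E\xi=1-2/e$. Start from $k=\lceil(\xi+2\gamma)n\rceil$, which is less than $n$ when $n$ is large. Round its probabilities down to rational numbers, and put the leftover mass, at most $1/n$, on $k=n$. The resulting variable satisfies $2\gamma n\le k\le n$ and

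$$
\mathbb Ek\le\Big(1-\frac2e+2\gamma\Big)n+2,\qquad (1-s)\,\mathbb P\big(k\le(s+2\gamma)n\big)\le\frac1e\quad\text{for all }s\in[0,1].\tag{3}
$$

**Groups.** Given $k$, draw $x_1,\dots,x_n,y_1,\dots,y_M\in\mathbb F_2^k$ and $\alpha_1,\dots,\alpha_M\in\mathbb F_2$ independently and uniformly. Call $\pi=(k,x,y,\alpha)$ the *pattern*, and put

$$z_{ij}=\langle x_i,y_j\rangle+\alpha_j.$$

Independently of $\pi$, draw $d=(d_j^0,d_j^1)_{j\in[M]}$ uniformly from $G^{2M}$. Write $\omega=(\pi,d)$.

A *group of type $\omega$* consists of $n$ letters of the source in which letter $i$ has $D_{ij}=d_j^{z_{ij}}$ for all $j$. For each $i$, the vector $D_i=(D_{ij})_j$ is uniform and independent of $\pi$.

View the variables $A_{ij}$ of a group as the cells of an $n\times M$ array. A *class* is a nonempty set of the form $\{(i,j):z_{ij}=z\}$, with $j$ and $z$ fixed. Its *representative* is its first cell $(i_0,j)$. Let $K$ be the collection of the ratios

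$$A_{ij}A_{i_0j}^{-1}=B_{ij}B_{i_0j}^{-1}$$

over all cells of all classes. The two expressions agree because $D_{ij}$ is constant on a class.

**The receiver.** Since the law of $\omega$ is rational, it is the empirical law of a finite list $\omega_1,\dots,\omega_{R_0}$. A *block* consists of one group for each entry of this list. It has $n_0=nR_0$ slots, and each value of $D$ is required by $n_0/|G|^M$ of them.

For large $N$, put $R=\lfloor(N-N^{2/3})/n_0\rfloor$. Call $D^N$ *balanced* if every value occurs in it at least $Rn_0/|G|^M+\sqrt N$ times. This event has probability tending to one.

If $D^N$ is not balanced, $J$ is a fixed symbol. If it is balanced, fill the slots of $R$ blocks with distinct letters having the required values of $D$. Choose this assignment $\Theta$ uniformly among all possibilities. Then $J$ lists the $RR_0$ groups in uniformly random order. For each group it gives the indices of its letters, its pattern $\pi$, and its ratios $K$. It does not give $d$.

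**Lemma 4.** *This receiver satisfies*

$$\limsup_{N\to\infty}\frac1NI(X^N;Y^N|J)\le\frac{(\mathbb Ek+1)\ell}n.$$

### 3.4 Controlling the penalty

The maximizer of the penalty does not know the assignment. We show that this confines it, asymptotically, to strategies that treat the letters of a group independently.

**Definition 1.** A *strategy* specifies, for each value of $D$, a joint law of $(A,U,V)$ in which $V$ is a function of $U$. The law of $A$ is arbitrary, and $U,V$ need not be finite.

Draw $\omega$. Given $\omega$, draw $(A_i,U_i,V_i)$ independently for $i\in[n]$ from the laws attached to $D_i$. Include $D_i$ in $V_i$ and $U_i$, and generate $Z_i$ by Eve's channel. The *payoff* is

$$
I(U^n;K|V^n,\omega)-\sum_iI(U_i;Z_i|V_i)=\sum_iI(U_i;A_i|Z_i,V_i)-I(U^n;A^n|K,V^n,\omega).\tag{4}
$$

Let $\Gamma\ge0$ be the supremum of the payoff over all strategies.

**Lemma 5.** *The receiver of Section 3.3 satisfies $\limsup_{N\to\infty}\operatorname{pen}(J)/N\le\Gamma/n$.*

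**Lemma 6.** *If $n$ exceeds an absolute constant, then*

$$\Gamma\le n\ell\Big(\frac1e+3\gamma+\eta+\frac{2^n}L\Big)+O(\log\ell).$$

### 3.5 Proof of Theorem 2

Lemmas 4–6 and (3) give

$$
\limsup_{N\to\infty}\frac1N\Psi(X^N;Y^N\|Z^N)\le\ell\Big(1-\frac1e+6\gamma+\eta+\frac{2^n}L\Big)+O(\log\ell).
$$

Choose $n$ to make $\gamma$ small, then $L$ to make $2^n/L$ small, and then $M$ to make $\eta$ small. Finally choose $\ell$ so that the $O(\log\ell)$ terms are a small fraction of $\ell$.

By Proposition 1, both $\Psi/\ell$ and $I(X;Y)/\ell$ are then as close to one as we wish. This proves the two inequalities. The last assertion follows from them and Theorem 1. ∎

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

Choose all function values independently and uniformly. We show that each property fails with probability tending to zero as $\ell\to\infty$.

**(F1).** Each count is binomial with mean $|G|2^{-\ell_1}$. It exceeds twice its mean with probability at most $\exp(-|G|2^{-\ell_1}/3)$. There are at most $M|G|^{2M}2^{\ell_1}$ counts, so a union bound suffices.

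**(F2).** There are at most $2^{3Mm2^\ell}$ choices of the values of $X$ and $Y$. For each choice there are at most $(e2^\ell/\Delta)^{\Delta2^\ell}$ sets of $\Delta2^\ell$ pairs.

Suppose the pairs in such a set have distinct $D_j$. Conditioning on the functions other than $f_j$ shows that they are all edges with probability $2^{-\ell\Delta2^\ell}$. The failure probability is therefore at most

$$M\,2^{3Mm2^\ell}(e/\Delta)^{\Delta2^\ell},$$

which tends to zero.

**(F3).** For fixed $t$, there are at most $2^{6Mm2^t}$ choices of all the sets. Fix one. At most $2^{M(t+2)}$ elements of $\mathcal E$ share any given value of $D$.

Call two distinct elements of $\mathcal E$ a *link* if they have the same $D$ and at least one of them lies in $\mathcal X\times\mathcal Y$. The number of links is at most $2^{2t+M(t+2)}\le2^{\ell_0-1}$.

If $\Delta2^t$ elements of $\mathcal X\times\mathcal Y$ collide, then the links on which $h$ agrees contain a forest with $r=7Mm2^t$ links. On a fixed forest with $r$ links, $h$ agrees everywhere with probability $2^{-\ell_0r}$. Summing over forests gives at most $2^{-r}$. The total failure probability is at most $\sum_t2^{-Mm2^t}$, which tends to zero. ∎

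### A.2 Proof of Lemma 2

Throughout, $E=F$, and $\nu$ denotes the position of $A_F$ in the list.

**(a)** Condition on $\Omega=o$ and on $A_{F^c}$. Then

$$H(\nu|\mathcal L)=\ell_1+H(\mathcal L|\nu)-H(\mathcal L)\ge\ell_1-\operatorname{def}(A_F).$$

Counting repeated entries gives $H(\nu|\mathcal L,A_F)\le\log(1+2^{\ell_1}/|G|)\le1$. Subtracting and averaging over $A_{F^c}$,

$$H(A|Z,\Omega=o,E=F)\ge(\ell_1-\varphi_o(F))_+-1\ge\ell-\psi_o(F)-1.$$

**(b)** Define

$$
\iota_F=\log\big(|G|^{|F|}P(A_F|A_{F^c},\Omega)\big),\qquad \beta_F=\lfloor\min\{\ell_1,(\iota_F)_+\}\rfloor,\qquad\beta=(\beta_F)_{F\neq\emptyset}.
$$

Then $H(\beta)\le2^M\log(\ell_1+1)$.

The posterior probability of a position is proportional to the conditional probability of its entry. Apply Jensen's inequality to the false entries, and use $\mathbb E(-\iota_F)_+\le1$. This gives

$$
H(A|Z,\Omega^*,E=F)\le H(\nu|Z,\Omega,E=F)\le\mathbb E\log(1+2^{\ell_1-\iota_F})\le\mathbb E(\ell_1-\beta_F)+2.
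$$

For a value $o^*=(o,\beta)$, we have

$$\varphi_{o^*}(F)=\mathbb E[\iota_F|o^*]+\rho(o^*).$$

Here $\rho\ge0$ is a conditional relative entropy, with mean $I(A_F;\beta|A_{F^c},\Omega)\le H(\beta)$.

If $\beta_F<\ell_1$, then $\iota_F<\beta_F+1$. So in every case $\min\{\ell_1,\varphi_{o^*}(F)\}\le\beta_F+1+\rho(o^*)$. Using (2),

$$\ell_1-\beta_F\le(\ell_1-\varphi_{o^*}(F))_++1+\rho(o^*)\le\ell-\psi_{o^*}(F)+2+\rho(o^*).$$

Taking expectations proves (b). ∎

### A.3 Proof of Lemma 3

For $0\le t\le\kappa$, let $\mathcal A_j^t$ be the set of values of $A_j$ with probability greater than $2^{-t-1}$. Define $\mathcal B_j^t$ in the same way. Let $\mathcal E^t$ be the corresponding set in (F3).

To a pair $(a,b)$ attach the levels

$$r=\min\{\kappa,\lfloor-\log Q_A(a)\rfloor\},\qquad s=\min\{\kappa,\lfloor-\log Q_B(b)\rfloor\},\qquad t=\max(r,s).$$

Also attach a kind and a weight $w$:

| Kind | Condition | Weight $w$ |
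|---|---|---|
| 0 | $(a,b)\notin\mathcal E^t$ | $\ell$ |
| 1 | $(a,b)\in\mathcal E^t$, not colliding | $0$ |
| 2 | $(a,b)\in\mathcal E^t$, colliding | $\min(r,s,\ell)$ |

Let the label $\Lambda$ consist of the kind and $(r,s)$. Then $H(\Lambda)=O(\log\ell)$.

For kind 1, the variables $(D,h,\Lambda)$ determine the pair. For kind 2 with $\min(r,s)<\kappa$, one of $A,B$ lies in a set of size at most $2^{\min(r,s)+1}$, and it determines the other given $D$. In the remaining cases $w=\ell$, the length of $g$. Hence

$$H_Q(g|D,h)\le\mathbb Ew+H(\Lambda)+1.\tag{5}$$

We claim that the edges with any given label have $(Q_X\times Q_Y)$-mass at most $2M\Delta2^{-w}$. This is trivial for kind 1.

*Kind 2.* The sub-probability vectors with entries at most $2^{-r}$ form a polytope. Its extreme points are $2^{-r}\mathbf 1_{\mathcal X}$ with $|\mathcal X|\le2^r$. The same holds on Bob's side with $s$ in place of $r$. By bilinearity and (F3), the mass is at most

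$$2^{-r-s}\Delta2^t=\Delta2^{-\min(r,s)}.$$

*Kind 0.* If $t<\kappa$, then $a_j\in\mathcal A_j^t$ for every $j$. So kind 0 forces $t=\kappa$. For some $j$, both $a_j$ and $b_j$ are then *rare*, meaning that their marginal probabilities are at most $2^{-\kappa}$.

Fix $j$. Let $\rho_j$ be the product mass of the edges whose $j$th coordinates are both rare. Draw $2^\ell$ independent samples from each of $Q_X$ and $Q_Y$.

Condition on a given sampled pair being such an edge. Any other sampled pair contains a sample independent of the given pair. It therefore has rare $j$th coordinates and the same $D_j$ with probability at most $2^{-\kappa}$. Since $2^{2\ell-\kappa}=1/2$, with probability at least $1/2$ no other pair does.

The edges that pass this test have distinct $D_j$, and their expected number is at least $\rho_j2^{2\ell}/2$. By (F2), $\rho_j\le2\Delta2^{-\ell}$. Summing over $j$ proves the claim.

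Apply the log-sum inequality to the partition of the edges by label. The claim gives

$$I_Q(X;Y)\ge\mathbb Ew-H(\Lambda)-\log(2M\Delta).$$

Combining this with (5) proves the lemma. ∎

### A.4 Proof of Lemma 4

The unbalanced event contributes $o(N)$. On the balanced event, condition also on the values of the $O(N^{2/3})$ unassigned letters. This costs $o(N)$.

The empirical type of $D^N$ is now fixed, and hence so is the number of possible assignments. All arrangements of the list of types that agree with the displayed patterns are therefore equally likely. So the sequence of $d$'s is uniform on a conditional type class. In the list, $d$ is uniform and independent of $\pi$. Thus this sequence has deficiency $o(N)$.

Let $\tilde A$ and $\tilde B$ collect Alice's and Bob's values at the representatives of all classes. Under our conditioning, $\tilde A$ is uniform and independent of the $d$'s. The vector $\tilde B$ is obtained by multiplying its entries by distinct entries of the $d$'s. Therefore the conditional mutual information between $\tilde A$ and $\tilde B$ is $o(N)$.

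The ratios recover all assigned $A$'s from $\tilde A$, and all assigned $B$'s from $\tilde B$. Only Bob's checks remain. Within a group,

$$C_i=\sum_jf_j(d_j^0)+\sum_j\big(\langle x_i,y_j\rangle+\alpha_j\big)\big(f_j(d_j^0)+f_j(d_j^1)\big).$$

This is an affine function of $x_i\in\mathbb F_2^k$ with values in $\mathbb F_2^\ell$. Given $\pi$, the $n$ checks thus have entropy at most $(k+1)\ell$. Summing over groups,

$$I(X^N;Y^N|J)\le RR_0(\mathbb Ek+1)\ell+o(N).$$

Since $RR_0\le N/n$, the lemma follows. ∎

### A.5 Proof of Lemma 5

The source is fixed in this proof. All estimates are uniform in the multi-letter pair $(U,V)$.

**Step 1: reduction to one block.** Since $Z^N$ contains $D^N$,

$$I(U;J|V)-I(U;Z^N|V)\le I(U;J|V,D^N)-I(U;Z^N|V,D^N).$$

An unbalanced $D^N$ contributes at most zero. Fix a balanced $D^N$ and condition on it from now on.

The assignment $\Theta$ is independent of $(A^N,Z^N,U,V)$. Let $K_r$ be the ratios in block $r$, and let $Z_{(r)}$ be Eve's observation of that block. It suffices to bound

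$$I(U;K_1,\dots,K_R|V,\Theta)-I(U;Z_{(1)},\dots,Z_{(R)}|V,\Theta).\tag{6}$$

Fix a large integer $t_0$, and choose $t$ uniformly in $\{0,\dots,t_0-1\}$. For each value of $D$, choose $t$ unassigned letters with that value at random. Let $\mathcal P$ consist of $t$, their indices, and their $A$-values. Conditioning on $\mathcal P$ changes (6) by an amount bounded independently of $N$.

After this conditioning, the identity of [15] writes (6) as a sum over $r$ of the terms

$$I(U;K_r|\Omega,\Theta_r)-I(U;Z_{(r)}|\Omega,\Theta_r),\qquad \Omega=(V,\mathcal P,\Theta_{-r},K_{<r},Z_{(>r)}).\tag{7}$$

Here $\Theta_r$ is the assignment of block $r$, and $\Theta_{-r}$ is that of the other blocks.

Call the letters that are neither in $\mathcal P$ nor in another block the *pool*. Given $(\Omega,U,A^N)$, block $r$ is filled uniformly from the pool. The pool has at least $\sqrt N-t_0$ letters for each value of $D$.

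**Step 2: the letters of a block are nearly independent.** Before choosing $\mathcal P$ and $\Theta_r$, take the letters outside the other blocks. For each value of $D$, put those with that value in random order. Let $\Xi_s$ be the vector of $A$-values of the $s$th letters in these orders.

We may generate $\mathcal P$ from $\Xi_1,\dots,\Xi_t$, and fill slot $s$ of block $r$ from the appropriate entry of $\Xi_{t+s}$.

Condition on the orders and on $(V,\Theta_{-r},K_{<r},Z_{(>r)})$, either with or without $U$. Put $h_t=H(\Xi_{t+1}|\Xi_1,\dots,\Xi_t)$. By symmetry, $h_t$ is nonincreasing, and it is at most $h_{\max}=|G|^M\log|G|^M$. Symmetry also gives

$$
\sum_{s=1}^{n_0}H(\Xi_{t+s}|\Xi_{\le t})-H(\Xi_{t+1},\dots,\Xi_{t+n_0}|\Xi_{\le t})=\sum_{s=0}^{n_0-1}(h_t-h_{t+s}).
$$

The average of the right side over $t$ is at most $n_0^2h_{\max}/t_0$.

For a letter $i$ in the pool, let $v_i$ be the law of $A_i$ given $\Omega$, and let $u_i$ be its law given $(\Omega,U)$. By Pinsker's inequality, the two posterior laws of the block are within $o(1)$ of $\bigotimes v_i$ and $\bigotimes u_i$ in expected total variation. Here and below, $o(1)$ refers to $N\to\infty$ followed by $t_0\to\infty$.

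The same argument applies to two random pool letters with the same value of $D$. They are nearly independent given $\Omega$.

**Step 3: passage to a strategy.** For a law of the $A$-values of a group of type $\omega$, let

$$\Phi_\omega=H(A^n|K)-H(A^n|Z^n).$$

This is a continuous function of the law. The term (7) is the difference between the expected values of the analogous function of the block at the two posteriors. For product laws, that function is a sum over the groups.

For each value $\delta$ of $D$, let $\mu_\delta$ be the empirical law of $(v_i,u_i)$ over the pool letters with $D_i=\delta$. Sampling from the pool with replacement instead of without replacement costs $o(1)$. Hence (7) equals $R_0\,\mathbb E\operatorname{val}(\mu)+o(1)$, where

$$\operatorname{val}(\mu)=\mathbb E\Big[\Phi_\omega\Big(\bigotimes_{i=1}^nu_i\Big)-\Phi_\omega\Big(\bigotimes_{i=1}^nv_i\Big)\Big].$$

In this formula, the pairs $(v_i,u_i)\sim\mu_{D_i}$ are independent given $\omega$.

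Suppose that $\mathbb E[u|v]=v$ under every $\mu_\delta$. Then $\operatorname{val}(\mu)$ is the payoff of the strategy with $V=v$, $U=(v,u)$ and $A\sim u$. So it is at most $\Gamma$.

The families $\mu$ form a weakly compact set, on which $\operatorname{val}$ is continuous. Thus, for every $\epsilon'>0$, there are finitely many continuous functions $\chi$ and a number $\epsilon''>0$ such that $\operatorname{val}(\mu)\le\Gamma+\epsilon'$ whenever

$$\Big\|\int\chi(v)(u-v)\,d\mu_\delta\Big\|\le\epsilon''\qquad\text{for all these }\chi\text{ and all }\delta.\tag{8}$$

For our empirical $\mu_\delta$, consider the average of $\chi(v_i)(\mathbf 1_{A_i}-v_i)$ over the pool letters with $D_i=\delta$. The integral in (8) is the conditional expectation of this average given $(\Omega,U)$. The summands are bounded and centered given $\Omega$, and two random ones are nearly independent by Step 2. So the average has mean square $o(1)$.

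Hence (8) holds with probability $1-o(1)$. Each term (7) is therefore at most $R_0(\Gamma+\epsilon')+o(1)$. Sum over the $R\le N/n_0$ blocks, and let $N\to\infty$, $t_0\to\infty$ and $\epsilon'\to0$. ∎

### A.6 Proof of Lemma 6

Every nontrivial irreducible representation of $G$ has dimension at least $q=(p-1)/2$; see [12]. We use the convolution inequality of Babai, Nikolov and Pyber [13]. For probability distributions $\mu,\nu$ on $G$, it states that

$$\chi^2(\mu*\nu)\le\frac{\chi^2(\mu)\,\chi^2(\nu)}q,\tag{9}$$

where $\chi^2$ is the chi-square divergence from the uniform law. We need an entropic form of it.

**Lemma 7.** *Let $T_1,T_2$ take values in $G$, and let $(T_1,\Omega_1)$ be independent of $(T_2,\Omega_2)$. Then*

$$\operatorname{def}(T_1T_2|\Omega_1,\Omega_2)\le\frac{4(\operatorname{def}(T_1|\Omega_1)+1)(\operatorname{def}(T_2|\Omega_2)+1)}{\log q}+2.$$

*Proof.* By independence and bilinearity, we may assume that $\Omega_1$ and $\Omega_2$ are constant.

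Call a value of $T_i$ *heavy* if its probability exceeds $\sqrt q/|G|$. The negative part of $\log(|G|P(T_i))$ has mean at most one. So $T_i$ is heavy with probability

$$p_i\le\frac{2(\operatorname{def}(T_i)+1)}{\log q}.$$

Condition on the two indicators of heaviness. If neither variable is heavy, their conditional laws have $\chi^2\le\sqrt q/(1-p_i)$. By (9), this case contributes at most $\log e<2$.

Multiplying by an independent element cannot increase deficiency. The remaining cases therefore contribute at most $p_1(\operatorname{def}(T_2)+1)+p_2(\operatorname{def}(T_1)+1)$. ∎

Now fix a strategy.

**Step 1: the terms involving Eve.** Add $h(A_i,B_i)$ to both $V_i$ and $U_i$. Since it is part of $Z_i$, this cannot decrease the payoff. Next add to both the variable $\beta$ of Lemma 2(b), taken for $\Omega=V_i$. This changes the payoff by $O(\log\ell)$.

Let $F$ be a single random set with the law of $E$, independent of everything else. By Lemma 2,

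$$\sum_iI(U_i;A_i|Z_i,V_i)\le\mathbb E\sum_i\big[\psi_{U_i}(F)-\psi_{V_i}(F)\big]+O(\log\ell).\tag{10}$$

The case $F=\emptyset$ contributes zero to both sides.

Let $\mathcal S=\{i:\psi_{V_i}(F)=\ell\}$ be the set of *pinned* letters. An unpinned letter $i$ is *exposed* if $x_i$ lies in the affine hull of $\{x_{i'}:i'\in\mathcal S\}$. Otherwise it is *protected*.

Call a class *hidden* if its column lies in $F$ and it contains no cell of a pinned letter. Let $F(i)$ be the set of columns $j$ for which $(i,j)$ lies in a hidden class. Thus $j\in F(i)$ exactly when $j\in F$ and

$$\langle x_i+x_{i'},y_j\rangle=1\qquad\text{for all }i'\in\mathcal S.$$

This linear system in $y_j$ is solvable exactly when $i$ is protected. So $F(i)=\emptyset$ for pinned and exposed letters. For a protected letter, $F(i)$ contains

$$F_y=\{j\in F:y_j=y\}$$

for some $y\in\mathbb F_2^k$.

Let $\mathcal G$ be the event that every $F_y$ is nonempty. A union bound gives $\mathbb P(\mathcal G^c)\le\eta$.

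**Step 2: the term involving the receiver.** Fix $(V^n,\omega,F)=(v^n,\omega,F)$ in $\mathcal G$. Let $K'$ consist of $K$ and all cells outside the hidden classes. It is a function of $A^n$ that refines $K$. Replacing $K$ by $K'$ can therefore only decrease $I(U^n;A^n|K)$.

Given $K'$, the array is determined by the vector $\tilde A$ of representatives of the hidden classes. Hence

$$I(U^n;A^n|K',v^n)=\mathbb E\big[\operatorname{def}(\tilde A|K',U^n=u^n)\,\big|\,v^n\big]-\operatorname{def}(\tilde A|K',v^n).$$

The letters are independent given $o=v^n$, and also given $o=u^n$. In both cases the chain rule gives

$$\operatorname{def}(\tilde A|K',o)=\sum_{i\text{ protected}}\varphi_{o_i}(F(i))-\operatorname{def}(\text{hidden ratios}\mid\text{non-hidden cells},o).\tag{11}$$

For $o=v^n$, drop the last term and use $F(i)\subset F$. Since protected letters are not pinned,

$$\operatorname{def}(\tilde A|K',v^n)\le\sum_{i\text{ protected}}\big[\ell_0+\psi_{v_i}(F)\big].\tag{12}$$

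For $o=u^n$, we claim that

$$\operatorname{def}(\tilde A|K',u^n)\ge\sum_{i\text{ protected}}\big[\ell_0+\psi_{u_i}(F(i))\big]-O(1).\tag{13}$$

Suppose first that $\varphi_{u_i}(F(i))>n\ell_1$ for some $i$. Use the cells of letter $i$ as representatives of their classes. The left side of (13) is then at least $\varphi_{u_i}(F(i))>n\ell_1$, which proves (13).

Otherwise, each hidden cell has deficiency at most $n\ell_1$ given the other cells of its letter. By the chain rule, the last term of (11) is at most a sum over hidden classes. Each summand is the deficiency of the ratios of one class, given all cells outside that class.

Reveal the ratios of a class one at a time. At each stage, the representative has conditional deficiency at most $n^2\ell_1$. The new cell belongs to a letter independent of the earlier members of the class, and it has conditional deficiency at most $n\ell_1$. By Lemma 7, the new ratio has deficiency $O(\ell^2/\log q)+2=O(1)$, because $\log q\ge\ell^3-1$.

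There are at most $nM$ ratios, so the last term of (11) is $O(1)$. On $\mathcal G$, the set $F(i)$ is nonempty for protected $i$. So (2) gives $\varphi_{u_i}(F(i))\ge\ell_0+\psi_{u_i}(F(i))-1$, and (13) follows.

Outside $\mathcal G$, we use only the nonnegativity of mutual information. Pinned letters contribute at most zero to (10), and every letter contributes at most $\ell$. Combining (4), (10), (12) and (13), the payoff is at most

$$
n\ell\eta+\ell\,\mathbb E\,\#\{\text{exposed letters}\}+\sum_i\mathbb E\sum_{y\in\mathbb F_2^k}\big[\psi_{U_i}(F)-\psi_{U_i}(F_y)\big]+O(\log\ell).\tag{14}
$$

Here we used that every bracket in the last sum is nonnegative.

**Step 3: averaging over the scale.** The variable $U_i$ is independent of $(\pi,F)$. Let $\bar\psi(\tau)$ be the mean of $\psi_{U_i}$ on an independent random set that contains each column with probability $\tau$. This function is nondecreasing, with values in $[0,\ell]$.

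Given $k$ and $\sigma$, the sets $F$ and $F_y$ have rates $2^{-n\sigma}$ and $2^{-n\sigma-k}\ge2^{-n(\sigma+1)}$. Given $k$, each bracket in (14) therefore has mean at most

$$\frac1L\sum_{\sigma=1}^L\big[\bar\psi(2^{-n\sigma})-\bar\psi(2^{-n(\sigma+1)})\big]\le\frac\ell L.$$

The third term of (14) is thus at most $n2^n\ell/L$.

**Step 4: the number of exposed letters.** Given $(\omega,F)$, the letters are pinned independently. The probability that letter $i$ is pinned is a function of $F$ and $D_i=(d_j^{z_{ij}})_j$.

Let $s=s(F,d)$ be the average of this probability over a uniform $z_i\in\mathbb F_2^M$. Then $s$ is independent of $k$.

The vectors $z_i$ and $z_{i'}$ are independent and uniform unless $x_i=x_{i'}$. Given $(F,d,k)$, the fraction $|\mathcal S|/n$ therefore has mean $s$ and variance at most $1/n+2^{-k}\le2/n$. By Chebyshev's inequality,

$$\mathbb P\big(\big||\mathcal S|/n-s\big|>\gamma\big)\le2\gamma^2\le\gamma.$$

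The point $x_i$ is uniform and independent of the other letters' points and pin indicators. The affine hull of $r$ points has at most $2^r$ elements. Hence

$$\mathbb P\big(i\text{ is exposed and }|\mathcal S|\le k-\gamma n\big)\le2^{-\gamma n}\le\gamma.$$

In the remaining case, $|\mathcal S|>k-\gamma n$ and $\big||\mathcal S|/n-s\big|\le\gamma$. Then $k\le(s+2\gamma)n$, and at most $(1-s+\gamma)n$ letters are unpinned. By (3) and the independence of $k$ and $s$,

$$
\frac1n\,\mathbb E\,\#\{\text{exposed letters}\}\le\mathbb E\big[(1-s)\mathbf 1\{k\le(s+2\gamma)n\}\big]+3\gamma\le\frac1e+3\gamma.
$$

Substituting Steps 3 and 4 into (14) proves the lemma. ∎
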